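# A Third Face of Adam: One Conflicting Label Removes the Max-Norm Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, full-batch Adam with logistic loss maximizes the max-norm margin if its stability constant $\epsilon$ is zero, and eventually the Euclidean margin if $\epsilon>0$. We show that the max-norm bias does not survive the smallest departure from separability. Let one input $x$, with no zero coordinate, appear with both labels, and let the other signed examples $z_i$ be separable by a vector orthogonal to $x$. Then, with $\epsilon=0$,
$$\frac{w_t}{\log t}\longrightarrow\arg\min\Big\{\sum_j|x_j|\,w_j^2:\ z_i^\top w\ge1\ \ \forall i,\ \ x^\top w=0\Big\}.$$
Thus the ambiguous input determines the norm in which the margin of all other examples is maximized. This holds for every initialization, all $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$, and stepsizes proportional to $t^{-a}$ with $0<a<1$. It holds almost surely under a perturbation of the iterates of size $t^{-K}$, where $K$ may be arbitrarily large. Some such exclusion of exceptional trajectories is necessary. For small $\epsilon>0$, the same classifier is reached in a time independent of $\epsilon$ and persists for nearly $1/\epsilon$ iterations. For unperturbed RMSProp we prove a local version with any number of nonnegative conflicting inputs.

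## 1 Introduction

Two limiting classifiers are known for full-batch Adam with decaying stepsizes on separable data. With $\epsilon=0$ it maximizes the max-norm margin (Zhang et al., 2024), and with $\epsilon>0$ it ultimately maximizes the Euclidean margin (Wang et al., 2022). Fan and Szepesvári (2026) showed how these two faces fit into one trajectory. The updates stay sign-like until the gradient falls to the level of $\epsilon$, and the classifier stays nearly max-norm optimal for much longer.

This account relies on $\epsilon$ being the only floor under Adam's denominator. We show that if the data are not exactly separable, Adam can build a much higher floor of its own.

Suppose one input $x$ occurs with both labels. The loss then has a finite minimizer in the direction of $x$, and Adam cannot rest there, because its effective stepsize grows whenever its gradients shrink. It keeps oscillating with an amplitude comparable to the stepsize $\eta_t$. This keeps the $j$-th denominator near $\eta_t|x_j|$. The gradients of the remaining examples fall below that level, and from then on they are divided by a multiple of $|x_j|$ instead of being replaced by their signs.

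Our contribution is to prove that this happens and to identify the resulting classifier. For $\eta_t=\eta_0(t+1)^{-a}$ and $\epsilon=0$, the comparison is as follows.

| | Separable data | One conflicting label |
|---|---|---|
| Norm defining the margin | $\max_j\lvert w_j\rvert$ | $(\sum_j\lvert x_j\rvert w_j^2)^{1/2}$ |
| Size of the weights | $\Theta(t^{1-a})$ | $\Theta(\log t)$ |
| Loss on the separable examples | $\exp(-\Theta(t^{1-a}))$ | $t^{-1+o(1)}$ |

For gradient descent, the conflict only adds the constraint $x^\top w=0$ (Ji and Telgarsky, 2019). For Adam it also changes the geometry. One ambiguous input can impose any prescribed diagonal metric on Adam while having an arbitrarily small effect on the limit of gradient descent.

The main difficulty is that no description of the oscillation is available. With momentum, there is no reason for it to be periodic or to have time averages. Our proof needs neither property. It rests on an inequality that holds for Adam along every sequence of gradients.

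The global theorems cover one ambiguous input and use a vanishing random perturbation. For many conflicting inputs our result is local and assumes $\beta_1=0$.

## 2 Problem Setup and Preliminaries

Let $\ell(s)=\log(1+e^{-s})$. The data consist of $n\ge1$ *clean* signed examples $z_1,\dots,z_n\in\mathbb R^d$ and an input $x$ that occurs $n_+\ge1$ times with label $+1$ and $n_-\ge1$ times with label $-1$. The loss is
$$L(w)=F(w)+\phi(x^\top w),\qquad F(w)=\sum_{i=1}^n\ell(z_i^\top w),\qquad \phi(s)=n_+\ell(s)+n_-\ell(-s).$$
Dividing $L$ by the sample size would only rescale $\epsilon$.

**Assumption A.** Every $x_j$ is nonzero, and some $u$ satisfies $x^\top u=0$ and $z_i^\top u>0$ for all $i$.

For example, draw at most $d$ inputs from a density, label them arbitrarily, and duplicate one of them with the opposite label. Assumption A then holds almost surely.

For $\omega\in(0,\infty)^d$ and a subspace $S$, write $\langle p,q\rangle_\omega=\sum_j\omega_jp_jq_j$ and
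$$w(\omega,S)=\arg\min\{\|w\|_\omega:\ z_i^\top w\ge1\ \forall i,\ \ w\perp S\},\qquad w^x=w(|x|,\operatorname{span}x).$$
Here $\perp$ is ordinary orthogonality. Let $\mathbf e\in\mathbb R^d$ be the all-ones vector.

We study bias-corrected Adam from an arbitrary $w_0$. With $g_t=\nabla L(w_t)$, $\bar m_{-1}=\bar v_{-1}=0$ and $0/0:=0$,
$$\bar m_t=\beta_1\bar m_{t-1}+(1-\beta_1)g_t,\qquad \bar v_t=\beta_2\bar v_{t-1}+(1-\beta_2)g_t^2,$$
$$m_t=\frac{\bar m_t}{1-\beta_1^{t+1}},\qquad v_t=\frac{\bar v_t}{1-\beta_2^{t+1}},\qquad w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{v_t}+\epsilon}+\xi_t .$$
Throughout, $0\le\beta_1\le\beta_2<1$, $\beta_2>0$, and $\eta_t=\eta_0(t+1)^{-a}$ with $\eta_0>0$ and $a\in(0,1)$. The $\xi_t$ are independent and uniform on $[-\sigma_t,\sigma_t]^d$, where $\sigma_t=\sigma_0(t+1)^{-K}$. The constants $\sigma_0>0$ and $K\ge2$ are arbitrary. We write $F_t=F(w_t)$.

It is convenient to view an Adam update as a function of the whole gradient history. The *history* of a scalar sequence $(u_t)$ is $U_t=(u_t,u_{t-1},\dots,u_0,0,0,\dots)$. On sequences $U=(U[0],U[1],\dots)$ define
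$$\|U\|^2=(1-\beta_2)\sum_k\beta_2^kU[k]^2,\qquad M(U)=(1-\beta_1)\sum_k\beta_1^kU[k],\qquad N(U)=\langle U,\mathbf 1\rangle .$$
The constant sequence $\mathbf 1$ is a unit vector of this Hilbert space. The functional $M$ is bounded because $\beta_1\le\beta_2$, and $M(\mathbf 1)=1$. Put
$$A(U)=\frac{M(U)}{\|U\|},\qquad A^\circ(U)=\frac{N(U)}{\|U\|},\qquad \operatorname{sd}(U)=\|U-N(U)\mathbf 1\| .$$
Up to bias correction, $A(U_t)$ is Adam's update with $\epsilon=0$. The derivatives of $A$ and $A^\circ$ in the direction $\mathbf 1$ are
$$\kappa(U)=\frac{\|U\|^2-M(U)N(U)}{\|U\|^3},\qquad \kappa^\circ(U)=\frac{\operatorname{sd}(U)^2}{\|U\|^3}\ge0 .$$
Thus $\kappa$ is Adam's response to a small persistent gradient added to an arbitrary signal. It can be negative. The next lemma shows that it is nonnegative up to a telescoping term.

**Lemma 1.** For every scalar sequence there are numbers $B_t$, defined whenever $U_t\ne0$, such that $0\le B_t\le C(\beta_1,\beta_2)/\|U_t\|$ and, whenever $U_{t-1}\neq0$,
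$$\kappa(U_t)\ \ge\ \tfrac12\kappa^\circ(U_t)+B_t-B_{t-1}.$$

The proof, in Appendix A, adapts a telescoping argument of Xie and Li (2024). That argument was also used by Zhang et al. (2024) and by Fan and Szepesvári (2026, Lemma 1). Those works bound the average update from above, whereas we bound its derivative from below.

## 3 Main Results

**Theorem 2.** Let Assumption A hold and let $\epsilon=0$. Almost surely,
$$\frac{w_t}{\log t}\to w^x,\qquad F_t=t^{-1+o(1)},\qquad \sqrt{v_t[j]}=t^{-a+o(1)},\qquad \frac{\sqrt{v_t[j]}}{\sqrt{v_t[k]}}\to\frac{|x_j|}{|x_k|}\quad\text{for all }j,k.$$

The limit does not depend on $w_0$, $\beta_1$, $\beta_2$, $\eta_0$, $a$, $n_\pm$ or the perturbation. The denominator, of size $t^{-a+o(1)}$, is far larger than the perturbation, of size $t^{-K}$. It is produced by Adam itself.

The same classifier governs training with a small positive stability constant.

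**Theorem 3.** Let Assumption A hold, and let $w_t^\epsilon$ be the iterates with constant $\epsilon$. For all $b\in(0,1)$ and $\zeta>0$,
$$\lim_{T\to\infty}\ \limsup_{\epsilon\downarrow0}\ \mathbb P\Big(\max_{T\le t\le\epsilon^{-b}}\Big\|\frac{w_t^\epsilon}{\log t}-w^x\Big\|_2>\zeta\Big)=0 .$$

This window contains the time $\Theta(\log(1/\epsilon)^{1/(1-a)})$ at which, on separable data, Fan and Szepesvári (2026) find a nearly max-norm-optimal classifier.

The perturbation does not cause the change of geometry, but it cannot simply be dropped.

**Proposition 4.** Let $\epsilon=0$.

(i) If the input $x$ is removed, the perturbed iterates satisfy $\min_iz_i^\top w_t/\|w_t\|_\infty\to\gamma_\infty:=\max_{\|u\|_\infty\le1}\min_iz_i^\top u$.

(ii) If $\xi_t\equiv0$, the conclusion of Theorem 2 fails for some data and initialization satisfying Assumption A.

Theorem 2 gives a single ambiguous input control of the metric.

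**Corollary 5.** Take any separable clean data in $\mathbb R^d$ and any $\omega\in(0,\infty)^d$. Append a feature that vanishes on the clean data, and add $x=(\tau\omega,1)$ with both labels. As $\tau\downarrow0$, Adam's limit $w^x$ tends to $(w(\omega,\{0\}),0)$. The gradient descent limit $w(\mathbf e,\operatorname{span}x)$ tends to the Euclidean max-margin classifier of the clean data.

Finally, we allow many conflicts. Every dataset splits into two parts, possibly empty (Ji and Telgarsky, 2019). One part has inputs spanning a subspace $S$ and a loss $\Phi$ that attains its minimum at some $w^\circ$. The other part, with loss $F$, is separable by a vector in $S^\perp$. Let $H=\nabla^2\Phi(w^\circ)$.

**Theorem 6.** Suppose both parts are nonempty, the inputs of the nonseparable part are entrywise nonnegative, and no coordinate vanishes on all of them. Let $\beta_1=0$, $\epsilon=0$, $\xi_t\equiv0$ and $a\in(1/3,1)$. For every large $T$ there is a nonempty open set of states $(w_T,\bar v_{T-1})$ from which
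$$w_t/\log t\to w(H\mathbf e,S).$$

For a single ambiguous input, nonnegativity can be arranged by flipping coordinates. Then $H\mathbf e\propto|x|$, in agreement with Theorem 2.

We now discuss four ingredients in the proof of Theorem 2. Adam commutes with sign flips of coordinates, so **from now on all $x_j>0$.** Set
$$\lambda_t=\phi'(x^\top w_t),\qquad y(w)[j]=\partial_jF(w)/x_j,\qquad y_t=y(w_t),\qquad u_t[j]=\lambda_t+y_t[j].$$
Let $\Lambda_t$, $Y_t^j$ and $U_t^j=\Lambda_t+Y_t^j$ be the histories of $\lambda$, $y[j]$ and $u[j]$. Since $g_t[j]=x_ju_t[j]$, the algorithm is exactly
$$w_{t+1}=w_t-\alpha_tD_t+\xi_t,\qquad D_t[j]=\frac{M(U_t^j)}{\|U_t^j\|+\epsilon_{t,j}},\tag{1}$$
where $\alpha_t=\eta_t(1-\beta_2^{t+1})^{1/2}/(1-\beta_1^{t+1})$ and $\epsilon_{t,j}=\epsilon(1-\beta_2^{t+1})^{1/2}/x_j$.

**1. All coordinates share one oscillation.** When $F_t\ll\|\Lambda_t\|$, we have $D_t\approx A(\Lambda_t)\mathbf e+\kappa(\Lambda_t)y_t$. The $\langle\cdot,\cdot\rangle_x$-orthogonal projection $\Pi$ onto $x^\perp$ annihilates $\mathbf e$, so it removes the oscillation whatever its form. What remains is a step along $\Pi y_t$, the gradient of $F$ on $x^\perp$ in the norm $\|\cdot\|_x$.

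**2. The step has the right sign.** By Lemma 1, a small change of variables makes the stepsizes $\alpha_t\kappa(\Lambda_t)$ positive and bounded away from zero (Appendix D).

**3. The oscillation cannot die out.** If $F_t\ll\|\Lambda_t\|\le t^{-\delta}\alpha_t$, nearby trajectories separate by a factor of order $t^\delta$ per step. A polynomially small perturbation is therefore amplified in boundedly many steps, while $\|\Lambda_t\|$ can lose only a constant factor in that time (Appendix C).

**4. The oscillation eventually dominates.** Until it does, linearization is not available. We instead integrate Lemma 1 along the segment joining the histories of two coordinates. If the oscillation never dominated, this would force the gradient to decay faster than any power of $t$, which the perturbation rules out (Appendix B).

## 4 Related Work

Gradient descent converges in direction to the Euclidean max-margin classifier on separable data (Soudry et al., 2018). On general data it converges to the direction of $w(\mathbf e,S)$ (Ji and Telgarsky, 2019). Our Lemma 7 is a perturbed form of the standard margin argument for steepest descent (Gunasekar et al., 2018).

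The margin results for Adam that we know of assume that the model can fit the data. They cover linear models (Wang et al., 2022; Zhang et al., 2024; Fan and Szepesvári, 2026), annealed stability constants in a memoryless variant (Wang et al., 2026), and homogeneous networks (Gronich and Vardi, 2026a). Weighted Euclidean margins are known to arise for AdaGrad (Qian and Qian, 2019), for per-sample Adam (Baek et al., 2026), and for Adam under other learning-rate schedules (Gronich and Vardi, 2026b). There the weights depend on the trajectory or solve a fixed-point problem. Here they are explicit, and they appear with full batches under the same schedules that otherwise give the max-norm bias.

Adam's failure to settle at a minimizer was studied by Bock and Weiß (2019), Cohen et al. (2022) and Fong and Yang (2026). Using a heuristic central flow, Cohen et al. (2025) predicted that RMSProp's oscillations select a diagonal preconditioner of minimal trace among those dominating the Hessian. The weights in Theorems 2 and 6 agree with that prediction. Our results derive the classifier rigorously from the discrete dynamics.

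## 5 Conclusion

One conflicting label changes Adam's implicit bias from the max-norm margin to a weighted Euclidean margin, with weights read off the ambiguous input. The oscillation at the conflict replaces $\epsilon$ as the floor of the denominator, so a small $\epsilon$ does not by itself justify a sign-descent description of Adam. We have not determined the global behavior with several independent conflicts, the behavior of unperturbed Adam from almost every initialization, the case $a=1$, or the trajectory beyond $1/\epsilon$ iterations.

## Appendix A. Preliminaries

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the data, $w_0$, the parameters $\beta_1,\beta_2,\eta_0,a,\sigma_0,K$, and the exponents $\nu,\delta$ fixed below. They do not depend on time, on $\epsilon$, or on the realization of the perturbation. The same uniformity applies to $o(1)$. Estimates are stated for large $t$. We often use
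$$\|D_t\|_\infty\lesssim1,\qquad \alpha_{t+1}/\alpha_t=1+O(1/t),\qquad 1/t=o(\alpha_t),\qquad \sigma_t=o(\alpha_t^2).$$
In particular $\|w_{t+1}-w_t\|\lesssim\alpha_t$.

### A.1 The clean loss

Let $G(w)=-\sum_i\ell'(z_i^\top w)$ and $G_t=G(w_t)$. From $-\ell'=1-e^{-\ell}$ and $0\le\ell''\le-\ell'$ we get $G\asymp\min\{F,1\}$, $F-F^2/2\le G\le F$, and
$$\|\nabla F\|+\|\nabla^2F\|\lesssim G,\qquad \|\nabla F(w')-\nabla F(w)\|\lesssim G(w)\big(e^{C\|w'-w\|}-1\big).\tag{2}$$
Hence $\log F$ has bounded gradient and Hessian, and $F_{t+1}/F_t=1+O(\alpha_t)$. When $F(w)\le\log2$, the bound $\ell(s)\ge e^{-s}/2$ for $s\ge0$ gives
$$\min_iz_i^\top w\ge\log(1/F(w))-\log2.\tag{3}$$

Fix $\omega$ and $S$ for which $w^*=w(\omega,S)$ exists. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_\omega$-orthogonal projection onto $S^\perp$, and put $\nabla_\omega F=\Pi\operatorname{diag}(\omega)^{-1}\nabla F$. Since $\langle\nabla_\omega F,w^*\rangle_\omega=\nabla F^\top w^*\le-G$,
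$$\|\nabla_\omega F\|_\omega\ge G/\|w^*\|_\omega.\tag{4}$$

**Lemma 7.** Let $\varrho>0$ be sufficiently small. Suppose that for $T\le t<T'$,
$$p_{t+1}=p_t-h_t\big(\nabla_\omega F(p_t)+r_t\big)+r_t',$$
where $f_t=F(p_t)\le\varrho$, $0<h_tf_t\le\varrho$, $\|r_t\|\le\varrho f_t$ and $\sum_t\|r'_t\|\le1$. Then for $T\le t\le T'$,
$$\frac1{f_t}\asymp\frac1{f_T}+\sum_{s=T}^{t-1}h_s,\qquad \|p_t-p_T\|_\omega\le(1+C\varrho)\|w^*\|_\omega\log\frac1{f_t}+C .$$

*Proof.* Let $n_t=\|\nabla_\omega F(p_t)\|_\omega\asymp f_t$. Expanding $\log F$ gives
$$\log(f_t/f_{t+1})=(1+O(\varrho))\,h_tn_t^2/f_t+\iota_t,\qquad|\iota_t|\lesssim\|r_t'\|.$$
Put $q_t=f_t^{-1}\exp(-\sum_{s=T}^{t-1}\iota_s)\asymp1/f_t$. Then $\log(q_{t+1}/q_t)\asymp h_tf_t\le\varrho$, so $q_{t+1}-q_t\asymp h_t$. This proves the first claim.

By (4), $n_t/f_t\ge(1-\varrho)/\|w^*\|_\omega$. Therefore
$$\|p_{t+1}-p_t\|_\omega\le(1+C\varrho)\|w^*\|_\omega\big(\log(f_t/f_{t+1})-\iota_t\big)+\|r_t'\|_\omega .$$
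Summing proves the second claim. ∎

Except in Appendix E, we take $\omega=x$ and $S=\operatorname{span}x$. Then $\Pi p=p-(x^\top p/\|x\|_1)\mathbf e$ and $\nabla_\omega F=\Pi y$. By (2) and (4),
$$\max_jy_t[j]-\min_jy_t[j]\asymp G_t.\tag{5}$$

### A.2 Histories

*Proof of Lemma 1.* Let $V_t=\|U_t\|^2$. Starting from $W_{-1}=Q_{-1}=0$, define
$$W_t=\beta_1W_{t-1}+(1-\beta_1)V_t,\qquad Q_t=\beta_1Q_{t-1}+(1-\beta_1)u_t^2.$$
Averaging the identity $(1-\beta_2)u_t^2=V_t-\beta_2V_{t-1}$ gives $(1-\beta_2)Q_t=W_t-\beta_2W_{t-1}$. Together with Jensen's inequality, this yields
$$M(U_t)^2\le Q_t=V_t+c_\beta(W_t-W_{t-1}),\qquad c_\beta=\frac1{1-\beta_2}-\frac1{1-\beta_1}\ge0.\tag{6}$$
Using $MN\le(M^2+N^2)/2$, we obtain
$$\kappa(U_t)\ge\tfrac12\kappa^\circ(U_t)-\tfrac12c_\beta(W_t-W_{t-1})V_t^{-3/2}.$$
The number $W_t$ lies between $W_{t-1}$ and $V_t$. Whichever of these two is larger,
$$(W_t-W_{t-1})V_t^{-3/2}\le\int_{W_{t-1}}^{W_t}s^{-3/2}\,ds=2\big(W_{t-1}^{-1/2}-W_t^{-1/2}\big).$$
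Take $B_t=c_\beta W_t^{-1/2}$ and note that $W_t\ge(1-\beta_1)V_t$. ∎

We need a few more properties of histories. The definitions give
$$\|U_{t+1}\|\ge\sqrt{\beta_2}\,\|U_t\|,\qquad |u_t|+|u_{t-1}|\lesssim\|U_t\|,\qquad|u_t-u_{t-1}|\lesssim\operatorname{sd}(U_t).\tag{7}$$
The first and second derivatives of $A$ and $A^\circ$ at $U$ have norms $O(\|U\|^{-1})$ and $O(\|U\|^{-2})$. There is also a constant $c_1\in(0,1)$ such that, for either sign,
$$\pm A^\circ(U_t)\ge1-c_1\quad\Longrightarrow\quad\pm A(U_{t-1})\ge\tfrac12.\tag{8}$$
Indeed, the hypothesis says that $\pm U_t/\|U_t\|$ is within $\sqrt{2c_1}$ of $\mathbf 1$. The shift $U_t\mapsto U_{t-1}$ is a bounded linear map fixing $\mathbf 1$. The function $A$ is odd, invariant under positive scaling, and continuous at $\mathbf 1$, where it equals $1$.

**Lemma 8.** $\|\Lambda_t-\lambda_t\mathbf 1\|\lesssim\alpha_t$ and $\|Y_t^j-y_t[j]\mathbf 1\|\lesssim\alpha_tG_t$.

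*Proof.* For $k\le t/2$ we have $\|w_{t-k}-w_t\|\lesssim k\alpha_t$. So (2) gives $\|y_{t-k}-y_t\|\lesssim G_tk\alpha_te^{Ck\alpha_t}$. The sum $\sum_k\beta_2^kk^2e^{2Ck\alpha_t}$ is bounded for large $t$. The entries with $k>t/2$ are $O(G_te^{Ct^{1-a}})$ and have total weight at most $\beta_2^{t/2}$. This proves the bound for $Y_t^j$. The argument for $\Lambda_t$ is the same, since $\phi'$ is bounded and Lipschitz. ∎

### A.3 An a priori bound

The minimizer of $\phi$ is $\psi_*=\log(n_+/n_-)$. Put
$$\psi_t=x^\top w_t-\psi_*,\qquad \bar w_t=w_t-\psi_t\mathbf e/\|x\|_1 .$$
Then $\bar w_{t+1}-\bar w_t=-\alpha_t\Pi D_t+\Pi\xi_t$.

**Lemma 9.** For large $t\le2/\epsilon$ (with $2/0=\infty$) and every realization of the perturbation,
$$F_t+|\psi_t|+\|\Lambda_t\|\lesssim\alpha_t,\tag{9}$$
$$\alpha_t|x^\top D_t|\lesssim|\lambda_{t+1}-\lambda_t|+\sigma_t.\tag{10}$$

*Proof.* In this range $\epsilon\lesssim\alpha_t$. By Lemma 8, the numerator in (1) is $u_t[j]+O(\alpha_t)$ and the denominator is $|u_t[j]|+O(\alpha_t)$. Since $D_t$ is bounded,
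$$|u_t[j]|\,D_t[j]=u_t[j]+O(\alpha_t).\tag{11}$$
Hence $g_t^\top D_t\ge\|g_t\|_1-C\alpha_t$.

Let $E_t=L(w_t)-\phi(\psi_*)\ge F_t$. Pairing $g_t$ with $w^x$ shows $G_t\lesssim\|g_t\|$, and therefore also $|\lambda_t|\lesssim\|g_t\|$. Since $|\lambda_t|\asymp\min\{|\psi_t|,1\}$ and $\phi$ is Lipschitz, $\|g_t\|\gtrsim\min\{E_t,1\}$. The loss has bounded gradient and Hessian, so
$$E_{t+1}\le E_t-c\alpha_t\min\{E_t,1\}+C\alpha_t^2 .$$
Take $C'$ large. While $E_t\ge C'\alpha_t$, it decreases by at least $\frac c2\alpha_t\min\{E_t,1\}$ per step. As $\sum_{s<t}\alpha_s$ grows polynomially, it falls below $C'\alpha_t$ within a bounded time. The bound $E_t\le2C'\alpha_t$ then persists, because $\alpha_t-\alpha_{t+1}=o(\alpha_t^2)$. Thus $F_t\lesssim\alpha_t$.

Next suppose $|\psi_t|\ge C''\alpha_t$ with $C''$ large. Since $y_t=O(\alpha_t)$, (11) shows that $\operatorname{sign}(\psi_t)D_t[j]\ge\frac12$ for every $j$. So $|\psi_{t+1}|\le|\psi_t|-c\alpha_t$. In all cases $|\psi_{t+1}-\psi_t|\lesssim\alpha_t$. It follows in the same way that $|\psi_t|\lesssim\alpha_t$ after a bounded time. Lemma 8 now gives (9). Finally, $\phi''\asymp1$ near $\psi_*$, which gives (10). ∎

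## Appendix B. The Conflict Eventually Dominates

From now on fix $0<\nu<\min\{a,1-a\}/3$.

**Proposition 10.** Let $\epsilon=0$. Almost surely, $\|\Lambda_t\|>t^\nu F_t$ for infinitely many $t$.

*Proof.* For coordinates $j\ne k$ and $\theta\in[0,1]$, let $u_t^\theta=(1-\theta)u_t[k]+\theta u_t[j]$, with history $U_t^\theta$. Let $\Delta_t=y_t[j]-y_t[k]$.

**Part 1: a polynomial floor.** Vary the first coordinate of $\xi_{t-1}$, with everything else fixed. By (2) and (9), the derivative of $u_t^\theta$ is $\phi''(x^\top w_t)x_1+O(F_t)\gtrsim1$. Hence
$$\mathbb P\big(|u_t^\theta|\le r\mid\xi_0,\dots,\xi_{t-2}\big)\lesssim rt^K.$$
Applying this at $t$ and at $t-1$, the probability that both $|u_t^\theta|$ and $|u_{t-1}^\theta|$ are at most $r$ is $O(r^2t^{2K})$.

Take $r=t^{-2K-2}$ and a union bound over an $r$-grid of values of $\theta$. The total probability is $O(t^{-2})$. Both quantities are $o(1)$-Lipschitz in $\theta$. By Borel–Cantelli and (7), almost surely, for all large $t$,
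$$\|U_t^\theta\|\gtrsim t^{-2K-2}\qquad\text{for all }j,k,\theta.\tag{12}$$
We work on this event. The function $\theta\mapsto u_t^\theta$ is bounded and affine with slope $\Delta_t$, and $\|U_t^\theta\|\gtrsim\max\{|u_t^\theta|,t^{-2K-2}\}$. Therefore
$$|\Delta_t|\int_0^1\frac{d\theta}{\|U_t^\theta\|}\lesssim\log t.\tag{13}$$

**Part 2: comparing two coordinates.** Define
$$P_t=\Delta_t\big(A(U_t^j)-A(U_t^k)\big),\qquad P_t^\circ=\Delta_t\big(A^\circ(U_t^j)-A^\circ(U_t^k)\big).$$
By Lemma 8, $\partial_\theta U_t^\theta=\Delta_t\mathbf 1+O(\alpha_tF_t)$. Integrating in $\theta$ and using (13),
$$P_t=\Delta_t^2\int_0^1\kappa(U_t^\theta)\,d\theta+O(\alpha_tF_t\log t),\qquad P_t^\circ=\Delta_t^2\int_0^1\kappa^\circ(U_t^\theta)\,d\theta+O(\alpha_tF_t\log t).\tag{14}$$
Let $\bar B_t$ be the integral over $\theta$ of the numbers $B_t$ that Lemma 1 assigns to $u^\theta$. By (13), $|\Delta_t|\bar B_t\lesssim\log t$. Put $\Gamma_t=\alpha_t\Delta_t^2\bar B_t/F_t\ge0$. We claim that
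$$\frac{\alpha_tP_t}{F_t}\ge\frac{\alpha_tP_t^\circ}{2F_t}+\Gamma_t-\Gamma_{t-1}-C\alpha_t^2\log t.\tag{15}$$
By (2), $|\Delta_t|\lesssim F_t$ and $|\Delta_t-\Delta_{t-1}|\lesssim\alpha_tF_t$. If $|\Delta_{t-1}|<\alpha_tF_t$, every term in (15) is $O(\alpha_t^2\log t)$, and the claim holds for large $C$. Otherwise
$$\Big|\frac{\alpha_t\Delta_t^2}{F_t}-\frac{\alpha_{t-1}\Delta_{t-1}^2}{F_{t-1}}\Big|\,\bar B_{t-1}\lesssim\alpha_t^2|\Delta_{t-1}|\bar B_{t-1}\lesssim\alpha_t^2\log t,$$
and (15) follows from (14) and Lemma 1.

**Part 3: some pair makes progress.** Suppose $\|\Lambda_t\|\le t^\nu F_t$. We show that $P_t^\circ\gtrsim t^{-3\nu}F_t$ for some pair. Let $R=\max_jy_t[j]-\min_jy_t[j]$, so that $R\asymp F_t$ by (5). Let $c_0>0$ be a small constant.

If $\operatorname{sd}(\Lambda_t)\ge c_0F_t$, choose the pair with $\Delta_t=R$. Lemma 8 gives $\operatorname{sd}(U_t^\theta)\gtrsim F_t$ and $\|U_t^\theta\|\lesssim t^\nu F_t$. Thus $\kappa^\circ(U_t^\theta)\gtrsim t^{-3\nu}/F_t$. The claim follows from (14), since $3\nu<a$.

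If $\operatorname{sd}(\Lambda_t)<c_0F_t$, then for every coordinate $l$,
$$\operatorname{sd}(U_t^l)\le2c_0F_t,\qquad N(U_t^l)=N(\Lambda_t)+y_t[l]+o(F_t).$$
So some $j$ has $|N(U_t^j)|\ge R/3$. The two signs are symmetric, and we assume $N(U_t^j)\ge R/3$. Since $A^\circ=N/\sqrt{N^2+\operatorname{sd}^2}$, a small $c_0$ ensures that
$$N(U_t^l)\ge R/6\quad\Longrightarrow\quad A^\circ(U_t^l)\ge1-c_1/2.\tag{16}$$
By (7), (9) and (10), $|x^\top D_{t-1}|\le Cc_0+o(1)$. For small $c_0$, some $k$ therefore has $D_{t-1}[k]<\frac12$. By (8), $A^\circ(U_t^k)<1-c_1$, and by (16), $N(U_t^k)<R/6$. For this pair, $\Delta_t\ge R/6-o(F_t)$ and $A^\circ(U_t^j)-A^\circ(U_t^k)\ge c_1/2$. Hence $P_t^\circ\gtrsim F_t$.

**Part 4: the contradiction.** Since $\log F$ has bounded gradient and Hessian, and $\bar w_t=w_t+O(\alpha_t)$,
$$\log F(\bar w_{t+1})\le\log F(\bar w_t)-\frac{\alpha_t}{F_t}\langle y_t,\Pi D_t\rangle_x+C\alpha_t^2 .$$
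Writing $P_t^{jk}$ for the quantity $P_t$ of the pair $(j,k)$,
$$\langle y_t,\Pi D_t\rangle_x=\frac1{\|x\|_1}\sum_{j<k}x_jx_kP_t^{jk}.$$
Suppose $\|\Lambda_t\|\le t^\nu F_t$ for all large $t$. Apply (15) to every pair and sum over $t$. The terms $\Gamma_t\ge0$ telescope. Every pair has $P_t^\circ\ge-C\alpha_tF_t\log t$ by (14), and one pair satisfies the bound of Part 3. Since $\alpha_t\log t=o(t^{-3\nu})$, we get $\log F_t\le-ct^{1-a-3\nu}$ for all large $t$.

Then $\|U_t^j\|\lesssim t^\nu F_t$ decays faster than every power of $t$, contradicting (12). ∎

## Appendix C. The Oscillation Cannot Die Out

Fix $0<\delta\le\nu/16$ and let $k_0=\lceil2(K+3)/\delta\rceil$. Let $\mathcal E_t$ be the event that
$$\|\Lambda_t\|\ge t^\delta(F_t+\epsilon)\qquad\text{and}\qquad\|\Lambda_s\|\le t^{-\delta}\alpha_t\ \text{ for all }s\in[t,t+k_0+1].$$

**Lemma 11.** $\mathbb P(\mathcal E_t)\le t^{-2}$ for large $t\le1/\epsilon$.

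*Proof.* Consider a trajectory in $\mathcal E_t$, and let $t\le s\le t+k_0$. By (7), $\|\Lambda_s\|\gtrsim\|\Lambda_t\|$. By Lemma 8, $\|Y_s^j\|\lesssim F_t$. Hence, for every $j$,
$$\|U_s^j\|+\epsilon_{s,j}=(1+o(1))\|\Lambda_s\|,\qquad D_s[j]=A(\Lambda_s)+o(1).$$
Moreover $|\lambda_{s+1}-\lambda_s|\lesssim\|\Lambda_{s+1}\|=o(\alpha_s)$, so (10) gives $x^\top D_s=o(1)$. Consequently $D_s=o(1)$.

Now fix all perturbations except the first coordinate of $\xi_t$. Suppose two distinct values of this coordinate give trajectories $w$ and $w'$ in $\mathcal E_t$. Let $\Xi_s=\|w_s-w'_s\|_\infty$. We show by induction that, for $t+1\le s\le t+k_0+1$,
$$|x^\top(w_s-w_s')|\ge\tfrac12x_1\Xi_s,\qquad \Xi_r\le t^{-\delta/2}\,\Xi_s\ \text{ for all }r<s.\tag{17}$$
This is clear for $s=t+1$. Assume it for some $s\le t+k_0$, and put $q=\lambda_s-\lambda'_s$. Then $|q|\asymp\Xi_s$. By (2), $\|y_s-y_s'\|\lesssim F_s\Xi_s=o(\Xi_s)$. The earlier entries of the histories differ by $o(\Xi_s)$ as well. So, for every $j$,
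$$U_s^j-U_s'^j=(q,0,0,\dots)+o(|q|).$$
Using $D'_s=o(1)$ in the exact formula for the difference of two quotients,
$$D_s[j]-D_s'[j]=\frac{M(U_s^j-U_s'^j)-D_s'[j]\big(\|U_s^j\|-\|U_s'^j\|\big)}{\|U_s^j\|+\epsilon_{s,j}}=(1+o(1))\frac{(1-\beta_1)q}{\|\Lambda_s\|}.$$
Since $\alpha_s/\|\Lambda_s\|\gtrsim t^\delta$, this term dominates $w_s-w_s'$ in the next step:
$$w_{s+1}-w_{s+1}'=-\frac{(1-\beta_1)\alpha_sq}{\|\Lambda_s\|}\big(\mathbf e+o(1)\big).$$
Thus $\Xi_{s+1}\gtrsim t^\delta\,\Xi_s$ and $|x^\top(w_{s+1}-w_{s+1}')|=(\|x\|_1+o(1))\,\Xi_{s+1}$. This proves (17) at $s+1$.

The trajectories agree at time $t$, so $\Xi_{t+k_0+1}\lesssim\alpha_t$. By (17), $\Xi_{t+1}\le t^{-k_0\delta/2}\le t^{-K-3}$. The values of the free coordinate that lead to $\mathcal E_t$ therefore form a set of diameter at most $t^{-K-3}$. By Fubini's theorem, $\mathbb P(\mathcal E_t)\le t^{-K-3}/(2\sigma_t)\le t^{-2}$. ∎

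## Appendix D. Proofs of Theorems 2 and 3

The next statement is deterministic.

**Proposition 12.** Let $T$ be large, let $\tau=T+k_0+2$, and let $T'\in[\tau,\infty]$. Suppose that:

- $\|\Lambda_T\|>T^\nu(F_T+\epsilon)$;
- for all $t\in[T,T']$, we have $\epsilon\le t^{-1-\nu}$ and $\mathcal E_t$ does not occur.

Then for $\tau\le t\le T'$,
$$\|\Lambda_t\|\ge t^{-2\delta}\alpha_t,\qquad F_t\le t^{-\nu/2}\alpha_t,\tag{18}$$
$$t-\tau\lesssim\frac1{F_t}\lesssim\frac1{F_T}+t^{1+2\delta},\qquad\|w_t\|_x\le\|w_T\|_x+(1+CT^{-\nu/4})\|w^x\|_x\log\frac1{F_t}+C.\tag{19}$$

*Proof.* We prove (18) by induction, starting at $\tau-1$.

**Part 1: the lower bound on $\|\Lambda_t\|$.** Call a time $t\in[T,T']$ *dominated* if $\|\Lambda_t\|\ge t^\delta(F_t+\epsilon)$. If $t$ is dominated, then since $\mathcal E_t$ fails, $\|\Lambda_s\|>t^{-\delta}\alpha_t$ for some $s\in[t,t+k_0+1]$. By (7), the first inequality in (18) then holds throughout $[t+k_0+1,\,t+2k_0+2]$.

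The time $T$ is dominated. So is every time at which (18) holds, because $3\delta<\nu/2$. Hence the first inequality in (18) always follows from the hypothesis at $T$ or from (18) at an earlier time.

By (9), $F_T\lesssim T^{-\nu}\alpha_T$. So the second inequality holds at $\tau-1$ and $\tau$, and $1/F_\tau\gtrsim\tau^{a+\nu}$. It remains to propagate this second inequality.

**Part 2: linearization.** Suppose (18) holds at $t-1$ and $t$. Expanding $A$ around $\Lambda_t$ and using Lemma 8,
$$D_t[j]=A(\Lambda_t)+\kappa(\Lambda_t)y_t[j]+O\Big(\frac{\alpha_tF_t+\epsilon}{\|\Lambda_t\|}+\frac{F_t^2}{\|\Lambda_t\|^2}\Big).$$
Since $\Pi\mathbf e=0$ and $\delta\le\nu/16$, this gives
$$\bar w_{t+1}=\bar w_t-\alpha_t\kappa(\Lambda_t)\Pi y_t+O(t^{-\nu/4}F_t)+O(t^{-1-\nu/2}).\tag{20}$$

**Part 3: positive stepsizes.** We first show that $\operatorname{sd}(\Lambda_t)\gtrsim\|\Lambda_t\|$. This is immediate if $|A^\circ(\Lambda_t)|<1-c_1$. Otherwise $|A(\Lambda_{t-1})|\ge\frac12$ by (8). As $D_{t-1}=A(\Lambda_{t-1})\mathbf e+o(1)$, the bounds (7), (10) and (9) give
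$$\operatorname{sd}(\Lambda_t)\gtrsim|\lambda_t-\lambda_{t-1}|\gtrsim\alpha_t\gtrsim\|\Lambda_t\|.$$
In both cases $\kappa^\circ(\Lambda_t)\gtrsim1/\|\Lambda_t\|\gtrsim1/\alpha_t$.

Apply Lemma 1 to the sequence $\lambda$, and define
$$h_t=\alpha_t\big(\kappa(\Lambda_t)-B_t+B_{t-1}\big),\qquad p_t=\bar w_t+\alpha_tB_{t-1}\Pi y_t .$$
Lemma 1 and (18) give $1\lesssim h_t\lesssim t^{2\delta}$. They also give $p_s=w_s+O(\alpha_s)$ for $s=t,t+1$. By (20),
$$p_{t+1}-p_t=-h_t\Pi y_t+B_t\Pi(\alpha_{t+1}y_{t+1}-\alpha_ty_t)+O(t^{-\nu/4}F_t)+O(t^{-1-\nu/2}).$$
The second term is $O(B_t\alpha_t^2F_t)=O(t^{2\delta}\alpha_tF_t)$. Also $y_t=y(p_t)+O(\alpha_tF_t)$ and $F(p_t)\asymp F_t$. Hence
$$p_{t+1}=p_t-h_t\big(\Pi y(p_t)+O(t^{-\nu/4}F(p_t))\big)+O(t^{-1-\nu/2}).$$

**Part 4: closing the induction.** If (18) holds on $[\tau-1,t]$, Lemma 7 applies on $[\tau,t+1]$ with $\varrho=O(T^{-\nu/4})$. Since $a+\nu<1$,
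$$1/F_{t+1}\gtrsim\tau^{a+\nu}+(t+1-\tau)\ge(t+1)^{a+\nu}.$$
For large $T$ this implies the second inequality in (18) at $t+1$. The induction is complete, and (19) follows from Lemma 7 and the bounds on $h_t$. ∎

*Proof of Theorem 2.* By Lemma 11 and Borel–Cantelli, almost surely, for every rational $\delta\in(0,\nu/16]$, only finitely many $\mathcal E_t$ occur. By Proposition 10, Proposition 12 then applies with $T'=\infty$ for arbitrarily large $T$.

In (19) let $t\to\infty$, then $T\to\infty$, then $\delta\to0$. This gives
$$\frac{\log(1/F_t)}{\log t}\to1,\qquad\limsup_{t\to\infty}\frac{\|w_t\|_x}{\log t}\le\|w^x\|_x .$$
By (3) and (9), every limit point $w$ of $w_t/\log t$ satisfies $z_i^\top w\ge1$ for all $i$ and $x^\top w=0$. The minimum-norm point of this set is unique, so $w=w^x$.

Finally, (18) gives $\sqrt{v_t[j]}=(1+o(1))\,x_j\|\Lambda_t\|$. By (9) and (18), $\|\Lambda_t\|=t^{-a+o(1)}$. ∎

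*Proof of Theorem 3.* Take $\nu\le1/b-1$, so that $t\le\epsilon^{-b}$ implies $\epsilon\le t^{-1-\nu}$. By compactness and uniqueness, we can choose $\delta$ so small that $\|w-w^x\|_2\le\zeta$ whenever
$$\min_iz_i^\top w\ge1-\delta,\qquad|x^\top w|\le\delta,\qquad\|w\|_x\le(1+5\delta)\|w^x\|_x.\tag{21}$$
Fix $\pi>0$. Choose $T_1$ so that Lemma 11 and Proposition 12 apply from $T_1$ on, $\sum_{t\ge T_1}t^{-2}\le\pi$, and $CT_1^{-\nu/4}\le\delta$ in (19). By Proposition 10 there is $T_2$ such that, with probability at least $1-\pi$, the run with $\epsilon=0$ has $\|\Lambda_T\|>T^\nu F_T$ for some $T\in[T_1,T_2]$.

Couple all runs through the same perturbations. We claim that almost surely $w_t^\epsilon\to w_t^0$ as $\epsilon\downarrow0$, for each fixed $t$. The first update converges because $g_0$ does not depend on $\epsilon$. For $t\ge1$, the point $w_t^0$ has a density and $\partial_j^2L>0$. So $g_t[j]\ne0$ almost surely in the run with $\epsilon=0$, the update is continuous there, and the claim follows by induction.

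Hence, for small $\epsilon$, with probability at least $1-3\pi$, Proposition 12 applies with some $T\in[T_1,T_2]$ and $T'=\lfloor\epsilon^{-b}\rfloor$. The quantities $\|w_T\|$ and $1/F_T$ are bounded in terms of $T_2$. By (3), (9) and (19), there is a deterministic $T_3$, independent of $\epsilon$, such that $w_t^\epsilon/\log t$ satisfies (21) for all $t\in[T_3,\epsilon^{-b}]$ on this event. Since $\pi$ was arbitrary, the theorem follows. ∎

## Appendix E. Proof of Theorem 6

Write $\beta=\beta_2$, $\omega=H\mathbf e$, $\Omega=\operatorname{diag}(\omega)$ and $\Theta=\Omega^{-1}H$. The matrix $H$ has nonnegative entries, a positive diagonal, and range $S$. Hence $\Theta$ is row-stochastic. It is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\omega$, with kernel $S^\perp$. On $\ker\Pi=\Omega^{-1}S$ its eigenvalues lie in $(0,1]$, and $\mathbf e=\Theta\mathbf e\in\ker\Pi$.

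The update is $w_{t+1}=w_t-\alpha_tD_t$ with $D_t=g_t/\sqrt{\bar v_t}$.

**Part 1: an attracting two-cycle.** Define $r_t\in\ker\Pi$ and $q_t,\mu_t\in\mathbb R^d$ by
$$(I-\Pi)(w_t-w^\circ)=(-1)^t\tfrac{\alpha_t}2(\mathbf e+r_t),\quad\ \Omega^{-1}g_t=(-1)^t\tfrac{\alpha_t}2(\mathbf e+q_t),\quad\ \Omega^{-1}\sqrt{\bar v_t}=\tfrac{\alpha_t}2(\mathbf e+\mu_t).$$
Let $b_t=\alpha_t+F_t/\alpha_t$ and $\chi_t=\|q_t\|^2+\|\mu_{t-1}\|^2+1/t$. The loss $\Phi$ is invariant under translations by $S^\perp$. While $r_t$, $\mu_{t-1}$ and $b_t$ are small, Taylor expansion gives
$$q_t=\Theta r_t+O(b_t),\qquad\mu_t=\beta\mu_{t-1}+(1-\beta)q_t+O(\chi_t),$$
$$D_t=(-1)^t(\mathbf e+q_t-\mu_t)+O(\chi_t),\qquad r_{t+1}=-r_t+2(I-\Pi)(q_t-\mu_t)+O(\chi_t).$$
The linear part of the map $(r_t,\mu_{t-1})\mapsto(r_{t+1},\mu_t)$ multiplies $\Pi\mu$ by $\beta$. Along an eigenvector of $\Theta$ with eigenvalue $\theta\in(0,1]$, it acts as
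$$\begin{pmatrix}2\beta\theta-1&-2\beta\\(1-\beta)\theta&\beta\end{pmatrix}.$$
The determinant is $\beta(2\theta-1)\in(-1,1)$. The characteristic polynomial equals $2(1-\beta)>0$ at $1$ and $4\beta\theta>0$ at $-1$. So both eigenvalues lie in the open unit disc.

In a suitable norm, $X_t=\|(r_t,\mu_{t-1})\|$ therefore satisfies $X_{t+1}\le\vartheta X_t+Cb_t$ with $\vartheta<1$, as long as $X_t+b_t$ is small.

Take the states with $X_T<\alpha_T$ and $F_T<1/T$. They form an open set. It is nonempty because $\Pi w_T$ can be any large multiple of $w(\omega,S)$. Since $b_{t+1}/b_t=1+o(1)$, induction shows that $X_t\lesssim b_t$ up to and including the first time at which the bound
$$F_t\le t^{-(1+a)/2}\tag{22}$$
fails.

**Part 2: the drift.** Put $\hat q_t=(-1)^t\alpha_tq_t$ and $\hat\mu_t=(-1)^t\alpha_t\mu_t$. Then $\hat\mu_t=-\beta\hat\mu_{t-1}+(1-\beta)\hat q_t+O(\alpha_t\chi_t)$, which rearranges to
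$$\hat q_t-\hat\mu_t=\frac{2\beta}{1+\beta}\hat q_t-\frac\beta{1+\beta}(\hat\mu_t-\hat\mu_{t-1})+O(\alpha_t\chi_t).$$
Since $\Pi\mathbf e=0$ and $\nabla\Phi\in S$, we have $\Pi\hat q_t=2\nabla_\omega F(w_t)$. Define
$$p_t=w^\circ+\Pi(w_t-w^\circ)-\frac\beta{1+\beta}\Pi\hat\mu_{t-1}=w_t+O(\alpha_t).$$
While (22) holds, $\alpha_t\chi_t\lesssim\alpha_t^3+F_t^2/\alpha_t+\alpha_t/t$. Hence
$$p_{t+1}=p_t-\frac{4\beta}{1+\beta}\big(\nabla_\omega F(p_t)+O(b_tF(p_t))\big)+O(\alpha_t^3+\alpha_t/t).$$
The last term is summable because $a>1/3$. Lemma 7 gives $1/F_t\asymp1/F_T+t-T\ge t$. For large $T$, (22) therefore never fails, and $\log(1/F_t)/\log t\to1$.

Applying Lemma 7 from later and later starting times gives $\limsup_t\|w_t\|_\omega/\log t\le\|w(\omega,S)\|_\omega$. Also $(I-\Pi)w_t$ is bounded. By (3) and uniqueness of the minimum-norm point, $w_t/\log t\to w(\omega,S)$. ∎

## Appendix F. Proofs of Proposition 4 and Corollary 5

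*Proof of Proposition 4.* (i) We check that the argument of Zhang et al. (2024) tolerates the perturbation. Use (1) with $\lambda\equiv0$ and $x=\mathbf e$, and let $S_t=\sum_{s<t}\alpha_s$. As in (11), Lemma 8 gives
$$g_t^\top D_t\ge\|g_t\|_1-C\alpha_tG_t\ge(\gamma_\infty-o(1))G_t.$$
By (2), $F_{t+1}\le F_t-(\gamma_\infty-o(1))\alpha_tG_t$. Thus $F_t\to0$ and $G_t/F_t\to1$. By (3), $\min_iz_i^\top w_t\ge(\gamma_\infty-o(1))S_t$.

Consider a coordinate whose history is eventually nonzero; the other coordinates move only through $\xi_t$. By (6), and because $W_t$ lies between $W_{t-1}$ and $V_t$,
$$|D_t[j]|\le\tfrac12\big(1+D_t[j]^2\big)\le1+\tfrac12c_\beta\log(W_t/W_{t-1}).$$
The sequence $\alpha_t$ is eventually decreasing and $W_t$ is bounded above. Summation by parts shows that the partial sums of $\alpha_t\log(W_t/W_{t-1})$ are bounded above along the trajectory. Since $\sum_t\sigma_t<\infty$, we get $\|w_t\|_\infty\le(1+o(1))S_t$. This proves (i).

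(ii) Take $d=4$, $n=n_+=n_-=1$, $z_1=\mathbf e$, $x=(1,-1,2,-2)$ and $w_0=0$. As long as the iterates are multiples of $\mathbf e$, we have $x^\top w_t=0$ and $\lambda_t=0$. All gradient coordinates are then equal, so the iterates stay on this line. However, $w^x=(\frac13,\frac13,\frac16,\frac16)$. ∎

*Proof of Corollary 5.* Write a parameter as $(w,w_{d+1})$. The constraint imposed by $x$ is $w_{d+1}=-\tau\omega^\top w$. It does not restrict $w$, so Assumption A holds. After eliminating $w_{d+1}$, the objectives for Adam and for gradient descent are
$$\tau\big(\|w\|_\omega^2+\tau(\omega^\top w)^2\big)\qquad\text{and}\qquad\|w\|_2^2+\tau^2(\omega^\top w)^2 .$$
Both are minimized over the fixed set $\{w:z_i^\top w\ge1\ \forall i\}$. As $\tau\downarrow0$, strong convexity shows that the minimizers converge to those of $\|w\|_\omega^2$ and $\|w\|_2^2$, respectively, and $w_{d+1}\to0$. ∎
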